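# Bayesian Change-point Segmentation: How Far Does Averaging Go Beyond Step Functions?

Claude

*Autonomous unpublished manuscript*

## Summary

Fitting constants on a partition saturates. At a smooth non-constant signal, even an oracle's partition leaves a squared error of order $n^{-2/3}$. A posterior mean averages over all partitions and need not be a step function, so this bound does not apply to it. We study whether it does better, in Gaussian white noise with known noise level.

Suppose the segments carry independent Gaussian levels, with prior variances at least a fixed multiple of the sampling variances of the segment means. Then no prior on the partition escapes saturation. The analogous statement holds for Bayesian trees in every dimension and for piecewise polynomials. For arbitrary priors on univariate step functions with at most $k$ jumps, the best maximal risk of the posterior mean over a Hölder ball of order $\alpha>1$ has exact order
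$$\min\{k^{-2},nk^{-5}\}+n^{-2\alpha/(2\alpha+1)}.$$
For Bayesian additive regression trees with any fixed number of trees, the risk at a smooth non-constant signal is not $o(n^{-2/3})$.

Finally, for univariate priors with a Poisson or geometric number of jumps and any non-constant $C^1$ signal, we find the exact asymptotic error. The posterior collapses onto a single staircase. Credible balls have vanishing coverage, and pointwise credible intervals miss the signal on all but a vanishing part of the set where its slope is non-zero.

## 1 Introduction

We consider the Gaussian white noise model
$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad x\in[0,1)^d. \tag{1.1}$$
For $d=1$ and a step function $f$, this is the continuous form of change-point regression.

Guo (2017) and Li, Guo and Munk (2019) studied what multiscale segmentation (Frick et al., 2014) does when $f$ is not a step function. They obtained nearly optimal $L^2$ rates for bounded variation and for Hölder smoothness up to one. They also identified a limit, called *saturation*: for smoother signals, local averages on a partition cannot improve on the squared error $n^{-2/3}$, even if an oracle picks the partition. The outlook of Guo (2017) asks how to get past this limit, and how other change-point methods behave on such signals.

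Averaging is a natural candidate. On a slope the error of a step function is a sawtooth, and sawtooth errors with different phases cancel. For partitions drawn independently of the data, this does improve the rate (Arlot and Genuer, 2014; Mourtada et al., 2020). Bayesian change-point regression (Yao, 1984; Barry and Hartigan, 1993; Fearnhead, 2006) and Bayesian trees (Chipman et al., 1998, 2010) also average over partitions, but let the data weigh them. Two questions arise.

(i) Can the posterior mean overcome saturation, and how many change-points must the posterior use to do so?

(ii) Where it cannot, does the spread of the posterior reveal the error?

### 1.1 Methodology

Let $g$ be a posterior draw, $\hat f_n$ the posterior mean, and $R_n=\mathbf E\|\hat f_n-f\|^2$. Our main tool is the inequality
$$\mathbf E\|P(g-\hat f_n)\|^2\le\sqrt{DR_n/n}, \tag{1.2}$$
valid for every prior and every fixed orthogonal projection $P$ of rank $D$.

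The mean can improve on the draws only if the draws differ from each other. But the posterior covariance is proportional to the derivative of the mean with respect to the data, so a large spread makes the mean respond to noise. To exploit (1.2), we find projections of small rank that detect the sawtooth error of the draws, wherever their jumps lie.

### 1.2 Related work

Lian (2010) studies change-point posteriors for step signals. For Bayesian trees, Ročková and van der Pas (2020) obtain nearly optimal contraction up to Lipschitz smoothness. Linero and Yang (2018) reach higher orders by smoothing the splits. Castillo and Ročková (2021) construct confidence bands from dyadic tree posteriors under self-similarity.

Lower bounds on contraction, as in Castillo (2008), concern the draws and do not bound the error of their mean. For Gaussian priors the mean is linear, and its risk and coverage can be computed (Knapik et al., 2011). We know of no earlier saturation bound for posterior means under priors with free change-points.

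Inequality (1.2) combines two classical identities, those of Hatsell and Nolte (1971) and Stein (1981). Similar reasoning bounds correlations in random field models (Chatterjee, 2015). We also use the mismatched estimation identity of Verdú (2010), the second moment calculation for mixtures from minimax testing (Ingster and Suslina, 2003), and information inequalities of the type in Zhang (2006).

### 1.3 Main results

First, suppose the prior gives the segments independent Gaussian levels, with the variance bound of Definition 3.1.1. Whatever the prior on the partition,
$$R_n\ge c\,n^{-2/3}$$
at every signal that is $C^1$ near a point of non-zero slope. For partitions into boxes in dimension $d$, the bound is $c\,n^{-2/(2+d)}$ if all partial derivatives are non-zero at that point (Theorem 3.1.2).

Second, for $d=1$ we drop all assumptions on the levels. If the posterior uses at most $k$ jumps, then
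$$R_n\ge c\min\{k^{-2},nk^{-5}\}$$
at the same signals (Theorem 3.2.1). This is sharp over Hölder balls (Theorem 3.2.2). Thus averaging starts to help at $k\asymp n^{1/3}$. The minimax rate for smoothness $\alpha>1$ is attainable if and only if $k\gtrsim n^{(4\alpha+1)/(10\alpha+5)}$.

Third, consider any fixed prior on sums of boxes whose number has an exponential tail. This includes Bayesian additive regression trees (BART). At every signal that is $C^1$ near a point of non-zero gradient, the risk averaged over sample sizes up to $n$ is at least $c\,n^{-2/3}$ (Theorem 3.3.1).

Fourth, for $d=1$, Poisson or geometric change-point priors and non-constant $f\in C^1[0,1]$, we identify the exact number of jumps and the exact error. Asymptotically the posterior mean has the same error as a single draw, and the posterior spread is of smaller order (Theorem 3.4.1). Credible sets therefore fail (Corollary 3.4.2).

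Section 2 collects the tools, Section 3 contains the theorems and their proofs, and Section 4 discusses their limits.

## 2 Mathematical methodology

### 2.1 Model and notation

We write $\|\cdot\|$ for the norm of $L^2([0,1)^d)$, and put $W(\phi)=\int\phi\,dW$ and $W(I)=W(\mathbf 1_I)$. A *box* is a product of intervals $[a,b)$. For $d=1$, $K(g)$ is the number of jumps of a step function $g$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $k$.

Every prior $\Pi$ is a probability measure on $L^2$ with $\int\|g\|^2d\Pi<\infty$. It may depend on $n$ unless stated otherwise. Let $\mathbf P_f$ be the law of $Y$, and put
$$\ell(g)=\frac{d\mathbf P_g}{d\mathbf P_f}=\exp\Big\{\sqrt n\,W(g-f)-\frac n2\|g-f\|^2\Big\},\qquad Z=\int\ell\,d\Pi .$$
The posterior is $Z^{-1}\ell\,d\Pi$. The symbols $\mathbf E$ and $\mathbf P$ refer to the joint law of $Y\sim\mathbf P_f$ and a posterior draw $g$. Thus $\hat f_n=\mathbf E[g\mid Y]$.

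By Jensen's inequality, for every function $\Psi\ge0$ and every set $\mathcal B$,
$$\mathbf E\Psi(g)\le\mathbf E\log\int e^{\Psi}\ell\,d\Pi-\mathbf E\log Z, \tag{2.1}$$
$$\mathbf E\log Z\ge\log\Pi(\mathcal B)-\frac n2\sup_{g\in\mathcal B}\|g-f\|^2. \tag{2.2}$$

Given an orthogonal projection $P$ of rank $D$, factor $\ell=\ell_P\ell_\perp$ by replacing $g-f$ with $P(g-f)$ and with $(I-P)(g-f)$, respectively. The factors depend on independent parts of the noise and have mean one. The squared norm $\|PW\|^2$ is $\chi^2_D$-distributed.

**Remark 2.1.1.** Let $d=1$ and let the prior put all jumps on the grid $\{i/n\}$. The posterior then coincides with that of the regression model $y_i=n\int_{i/n}^{(i+1)/n}f+\xi_i$ with standard Gaussian errors. Theorems 3.1.2 and 3.2.1 therefore apply to the model of Li et al. (2019) with Gaussian noise.

### 2.2 Spread of the posterior

**Lemma 2.2.1.** *For every prior, every $f\in L^2$ and every deterministic orthogonal projection $P$ of rank $D$, inequality (1.2) holds. Consequently,*
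$$\mathbf E\|P(g-f)\|^2\le R_n+\sqrt{DR_n/n}. \tag{2.3}$$

*Proof.* Identify the range of $P$ with $\mathbb R^D$. Put $\xi=PW$ and $x=\sqrt n\,P(g-f)$, and condition on the noise orthogonal to this range.

The image $\mu$ of $\ell_\perp d\Pi$ under $g\mapsto x$ is now a fixed, finite, non-zero measure. The posterior law of $x$ is proportional to $e^{-|x-\xi|^2/2}\mu(dx)$. Its mean $m(\xi)$ is smooth, and differentiation shows that the Jacobian of $m$ is the posterior covariance of $x$. By Jensen's inequality,
$$\exp\Big\{\tfrac12\mathbf E\big[|x-\xi|^2\mid Y\big]\Big\}\le\frac{\mu(\mathbb R^D)}{\int e^{-|x-\xi|^2/2}\mu(dx)}\le C_\mu e^{|\xi|^2}.$$
Hence $m$ and its Jacobian grow polynomially, and Gaussian integration by parts applies. Conditionally,
$$\mathbf E|x-m|^2=\mathbf E\operatorname{div}m=\mathbf E\,\xi\cdot m\le\big(D\,\mathbf E|m|^2\big)^{1/2}.$$
Concavity of the square root removes the conditioning. Since $m=\sqrt n\,P(\hat f_n-f)$, this gives (1.2). Adding $\mathbf E\|P(\hat f_n-f)\|^2\le R_n$ gives (2.3). □

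### 2.3 Approximation by step functions

Let $d=1$, and let $P_D$ be the projection onto functions that are constant on $D$ equal cells.

**Lemma 2.3.1.** *Let $J_1,\dots,J_m$ be disjoint intervals, with $f$ of class $C^1$ and $|f'|\ge b_i$ on $J_i$. If $K(g)\le k$, then*
$$\|P_D(g-f)\|^2\ge\frac1{12(k+m)^2}\Big(\sum_ib_i^{2/3}|J_i|-\frac{2k+3m}{D}\max_ib_i^{2/3}\Big)_+^3 .$$

*Proof.* Consider a run of $q$ consecutive cells in $J_i$ on which $g$ is constant. If $b_i>0$, the cell averages of $f$ are monotone along the run, with increments at least $b_i/D$. The run therefore contributes at least
$$\frac{b_i^2(q^3-q)}{12D^3}\ge\frac1{12}\Big(\frac{b_i^{2/3}(q-1)}D\Big)^3 .$$
If $g$ has $k_i$ jumps in $J_i$, there are at most $k_i+1$ maximal runs in $J_i$. Their values of $q-1$ sum to at least $D|J_i|-2k_i-3$. Apply Hölder's inequality to the at most $k+m$ runs. □

Define
$$\Gamma_k(f)=\inf_{K(g)\le k}\|g-f\|,\qquad\Lambda_f=\int_0^1|f'|^{2/3}.$$
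The asymptotic formula for $\Gamma_k$ below is classical (see Burchard and Hale, 1975). We need its projected form.

**Lemma 2.3.2.** *Let $f\in C^1[0,1]$ be non-constant. If $k\to\infty$ and $D/k\to\infty$, then*
$$\inf_{K(g)\le k}\|P_D(g-f)\|^2\sim\Gamma_k(f)^2\sim\frac{\Lambda_f^3}{12k^2}.$$

*Proof.* For the lower bound, apply Lemma 2.3.1 with $m$ equal intervals and $b_i=\inf_{J_i}|f'|$. Let $k\to\infty$, and then $m\to\infty$.

For the upper bound, fix $\eta>0$ and put $\omega=(f'^2+\eta)^{1/3}$. Let $g_0$ jump at the $k$ points that cut $\int\omega$ into equal parts, and take the local means of $f$ as its levels. The segment containing $x$ has length $(1+o(1))\int\omega/(k\,\omega(x))$, uniformly in $x$. Hence
$$\|g_0-f\|^2=\frac{(\int\omega)^2}{12k^2}\Big(\int\frac{f'^2}{\omega^2}+o(1)\Big)\le(1+o(1))\frac{(\int\omega)^3}{12k^2}. \tag{2.4}$$
Now let $\eta\to0$. □

## 3 Theory

### 3.1 Saturation for independent levels

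**Definition 3.1.1.** A prior is a *product prior* of order $r\ge1$ with parameter $\tau>0$ if it is generated as follows. A latent variable $\vartheta$, with an arbitrary distribution, determines

- a finite partition of $[0,1)^d$ into boxes $B$;
- a function $g_\vartheta$ that is, on each box, a polynomial of degree less than $r$ in each variable;
- variances $\tau_B^2\ge\tau^2/(n|B|)$.

Then $g=g_\vartheta+\sum_B\tau_B\zeta_B\mathbf 1_B$, where the $\zeta_B$ are standard normal and independent of each other and of $\vartheta$.

Order $r=1$ covers Gaussian levels of fixed variance on segments or tree leaves of volume at least $1/n$, as in Yao (1984) and Chipman et al. (1998). It also covers variances proportional to $1/(n|B|)$, as in Barry and Hartigan (1993). Hyperparameters can be included in $\vartheta$, as long as the variance bound holds.

**Theorem 3.1.2.** *Let $f\in L^2$ be $C^r$ near an interior point at which $s\ge1$ of the derivatives $\partial_1^rf,\dots,\partial_d^rf$ are non-zero. There is $c=c(f,d,r,\tau)>0$ such that, for all $n\ge1$ and all product priors of order $r$ with parameter $\tau$,*
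$$R_n\ge c\,n^{-2r/(2r+s)}.$$

*Proof.* Relabel the coordinates, and choose a cube $Q$ on which $|\partial_i^rf|\ge b>0$ for all $i\le s$. Let $Q'$ be the concentric cube of half the side length.

(i) *Types of boxes.* If a box $B$ meets $Q'$, each side length $l_i$ of $B\cap Q$ is at least a fixed multiple of the corresponding side length of $B$. Give $B$ the type $\mathbf j=(j_1,\dots,j_d)$, where $j_i$ is the least integer with $(r+2)2^{-j_i}\le l_i$.

Let $P_{\mathbf j}$ project onto functions that are constant on the dyadic cells with sides $2^{-j_1},\dots,2^{-j_d}$. Write
$$\nu=2^{-j_1-\dots-j_d},\qquad h=\max_{i\le s}2^{-j_i}.$$
The rank of $P_{\mathbf j}$ is $1/\nu$. For a box $B$ of type $\mathbf j$ we have $|B|\le C\nu$, and $B\cap Q$ contains a block of $(r+1)^d$ cells.

Let $N_{\mathbf j}$ count the boxes of type $\mathbf j$ in the posterior draw, and put $m_{\mathbf j}=\nu\,\mathbf EN_{\mathbf j}$. These boxes cover $Q'$, so
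$$\sum_{\mathbf j}m_{\mathbf j}\ge c. \tag{3.1}$$

(ii) *Small boxes create spread.* Given $\vartheta$ and $Y$, the variables $\tau_B\zeta_B$ are independent, with variances
$$(n|B|+\tau_B^{-2})^{-1}\ge c/(n|B|).$$
A box of type $\mathbf j$ satisfies $\|P_{\mathbf j}\mathbf 1_B\|^2\ge\nu\ge c|B|$. By the law of total variance, $\mathbf E\|P_{\mathbf j}(g-\hat f_n)\|^2\ge c\,m_{\mathbf j}/(n\nu)$. Now (1.2) gives
$$m_{\mathbf j}\le C\sqrt{n\nu R_n}. \tag{3.2}$$

(iii) *Long boxes create error.* For each box $B$ of type $\mathbf j$, take $r+1$ consecutive cells in $B\cap Q$, along a direction $i\le s$ with $2^{-j_i}=h$. The $r$-th difference of the cell averages of $g$ is zero. That of $f$ equals $h^r$ times a weighted average of $\partial_i^rf$, and so has modulus at least $bh^r$.

These cells contribute at least $c\nu h^{2r}$ to $\|P_{\mathbf j}(g-f)\|^2$. By (2.3),
$$m_{\mathbf j}\le Ch^{-2r}\big(R_n+\sqrt{R_n/(n\nu)}\big). \tag{3.3}$$

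(iv) *Summation over types.* Put $h_0=n^{-1/(2r+s)}$ and $R_n=\rho h_0^{2r}$. We may assume $\rho\le1$. With $z=h/h_0$ and $q=\nu/h_0^s$, the bounds (3.2) and (3.3) give
$$m_{\mathbf j}\le C\sqrt\rho\,\min\big\{q^{1/2},\ z^{-2r}\max(1,q^{-1/2})\big\}.$$
Here $q=z^s2^{-t}$, where $j_*=\min_{i\le s}j_i$ and
$$t=\sum_{i\le s}(j_i-j_*)+\sum_{i>s}j_i .$$

If $z\le1$, the minimum is at most $z^{1/2}2^{-t/2}$. If $z\ge1$, it is at most $z^{-2/3}q^{1/(6s)}$. This is immediate for $q\ge1$. For $q<1$, take the geometric mean of the two entries with weights $2/3$ and $1/3$. In all cases,
$$m_{\mathbf j}\le C\sqrt\rho\,\min(z,1/z)^{1/2}\,2^{-t/(6s)}.$$
For fixed $j_*$, the sum of $2^{-t/(6s)}$ over types is bounded by a constant. As $j_*$ varies, $z$ runs through a geometric sequence of ratio $1/2$. Hence $\sum_{\mathbf j}m_{\mathbf j}\le C\sqrt\rho$, and (3.1) gives $\rho\ge c$. □

**Remark 3.1.3.** For $s=d$ and $f\in C^r([0,1]^d)$, a single regular partition attains this rate. The lower bound holds at each individual signal, and it holds even if the prior on partitions is designed with knowledge of $f$.

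### 3.2 Arbitrary priors on step functions

In this section $d=1$, and the levels may depend on each other and on the partition in any way.

**Theorem 3.2.1.**

*(i) Let $f\in L^2$ be $C^1$ near a point where $f'\ne0$. There is $c=c(f)>0$ such that, for all $n,k\ge1$ and every prior with $\mathbf P\{K(g)\le k\}\ge1/2$,*
$$R_n\ge c\min\{k^{-2},nk^{-5}\}.$$

*(ii) Let $f\in C^1[0,1]$ be non-constant. If $k\to\infty$, $k^3=o(n)$ and $\mathbf P\{K(g)\le k\}\to1$, then*
$$R_n\ge(1-o(1))\,\Gamma_k(f)^2 .$$

*Proof.* (i) Apply Lemma 2.3.1 with one interval and $D=Mk$, for a large fixed integer $M$. Then $\|P_D(g-f)\|^2\ge ck^{-2}$ whenever $K(g)\le k$. By (2.3),
$$ck^{-2}\le R_n+\sqrt{MkR_n/n}.$$
One of the two terms on the right is at least half the left side.

(ii) Choose $D$ with $D/k\to\infty$ and $Dk^2/n\to0$. Lemma 2.3.2 and (2.3) give
$$(1-o(1))\Gamma_k^2\le R_n+\sqrt{DR_n/n}.$$
Whenever $R_n\le\Gamma_k^2$, the square root is $o(\Gamma_k^2)$. □

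For $\alpha>1$, let $H^\alpha_L$ consist of the functions whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, with the last one Hölder continuous of order $\alpha+1-\lceil\alpha\rceil$ and constant $L$.

**Theorem 3.2.2.** *Fix $\alpha>1$ and $L>0$. Uniformly over integers $n,k\ge1$,*
$$\inf_\Pi\sup_{f\in H^\alpha_L}R_n\asymp\min\{k^{-2},nk^{-5}\}+n^{-2\alpha/(2\alpha+1)},$$
*where the infimum is over all priors on step functions with at most $k$ jumps.*

*Proof.* The lower bound follows from Theorem 3.2.1 with $f(x)=Lx$ and from the classical minimax bound (Tsybakov, 2009).

If $k\le n^{1/3}$, independent standard normal levels on $k$ equal cells give risk at most $C(k^{-2}+k/n)\le Ck^{-2}$. If $k>n$, use the prior constructed below for $k=n$. So assume $n^{1/3}\le k\le n$, and put
$$\kappa=n/k^3\le1,\qquad\delta=n^{-\alpha/(2\alpha+1)},\qquad\rho^2=nk^{-5}+\delta^2 .$$
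Note that $k\kappa^2\le n\rho^2$.

(i) *The prior.* Let $\mathcal U\subset H^\alpha_L$ be a $\delta$-net in the supremum norm with $\log|\mathcal U|\le Cn\delta^2$ (Kolmogorov and Tikhomirov, 1959). Draw $u$ uniformly from $\mathcal U$. Independently, draw one uniform point $t_i$ in each cell $I_i=[i/k,(i+1)/k)$. On $I_i$, let $g$ equal $u(i/k)$ before $t_i$ and $u((i+1)/k)$ from $t_i$ on. Then $K(g)\le k$.

Let $\bar u$ be the piecewise linear interpolant of $u$ at the points $i/k$. Then $g=\bar u+\sum_ie_i$, where
$$e_i=\big\{u(\tfrac{i+1}k)-u(\tfrac ik)\big\}\,\phi_{i,t_i},\qquad\phi_{i,t}(x)=\big(\mathbf 1\{x\ge t\}-(kx-i)\big)\mathbf 1_{I_i}(x).$$
Given $u$, each $e_i$ has prior mean zero, and $n\|e_i\|^2\le L^2\kappa$. Some $u_0\in\mathcal U$ satisfies
$$\|\bar u_0-f\|\le\delta+Ck^{-\min(\alpha,2)}\le C\rho .$$

(ii) *Integrating out the jumps.* The likelihood of $u$ relative to $\mathbf P_f$ is $Z_u=\ell(\bar u)M_u$. Here $M_u=\prod_iM_i$, and
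$$M_i=k\int_{I_i}e^{L_i(t_i)}dt_i,\qquad L_i(t_i)=n\int e_i\,(dY-\bar u\,dx)-\frac n2\|e_i\|^2 .$$
Under $\mathbf P_{\bar u}$, the $M_i$ are independent with mean one. Jensen's inequality gives $M_i\ge e^{-L^2\kappa/2}$.

Let $e_i'$ be an independent prior copy of $e_i$ given $u$. The second moment of $M_i$ is the prior mean of $e^{n\langle e_i,e_i'\rangle}$, which is at most $e^{L^4\kappa^2/2}$ by Hoeffding's lemma. Also $M_i^{-1}=2-M_i+(M_i-1)^2/M_i$. Therefore
$$\mathbf E_{\bar u}M_u^2\le e^{Ck\kappa^2},\qquad\mathbf E_{\bar u}M_u^{-1}\le e^{Ck\kappa^2}.$$

Hölder's inequality with exponents $4$ and $4/3$ now gives
$$\mathbf E\sqrt{Z_u}=\mathbf E_{\bar u}\big[M_u^{1/2}\ell(\bar u)^{-1/2}\big]\le\exp\Big\{Ck\kappa^2-\frac n{12}\|\bar u-f\|^2\Big\}. \tag{3.4}$$
The entropy inequality for $\mathbf P_f$ against $\mathbf P_{\bar u_0}$ gives
$$-\mathbf E\log Z_{u_0}\le n\|\bar u_0-f\|^2+\log\mathbf E_{\bar u_0}M_{u_0}^{-1}\le Cn\rho^2. \tag{3.5}$$

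(iii) *The smooth part.* The posterior weights $p_u\propto Z_u$ satisfy $\sum_up_u\log Z_u\ge\log Z_{u_0}-\log|\mathcal U|$. With $\psi_u=n\|\bar u-f\|^2/12$, we also have
$$\sum_up_u\big(\psi_u+\tfrac12\log Z_u\big)\le\log\sum_ue^{\psi_u}\sqrt{Z_u}.$$
Take expectations and use (3.4) and (3.5). For a posterior draw $u$, this yields $\mathbf E\|\bar u-f\|^2\le C\rho^2$.

(iv) *The sawtooth part.* Put $X_i=\sqrt k\sup_t|W(\phi_{i,t})|$. These variables do not depend on $u$. By Brownian scaling and Doob's inequality, $\mathbf EX_i^2\le C$. Moreover,
$$\sup|L_i|\le C\sqrt\kappa\,\big(1+X_i+\sqrt n\,\|(\bar u-f)\mathbf 1_{I_i}\|\big).$$
Given $u$ and $Y$, the point $t_i$ has density proportional to $e^{L_i}$. This law is within $2\sup|L_i|$ of the uniform law in total variation. Since $e_i$ has mean zero under the uniform law,
$$\Big\|\sum_i\mathbf E[e_i\mid u,Y]\Big\|^2\le Ck^{-3}\sum_i\sup|L_i|^2\le Ck^{-3}\kappa\sum_i(1+X_i^2)+C\kappa^2\|\bar u-f\|^2 .$$
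The expectation of the right side is at most $C(nk^{-5}+\rho^2)$. Together with (iii) and convexity of the squared norm, this gives $R_n\le C\rho^2$. □

**Remark 3.2.3.** For $\alpha=2$, a single step function needs order $n^{2/5}$ jumps to reach the minimax rate. A posterior mean reaches it with draws that have order $n^{9/25}$ jumps, and with no fewer. The levels of the prior above are strongly dependent, so there is no conflict with Theorem 3.1.2.

### 3.3 Sums of trees

We return to general $d$, and allow the sample size to be any positive real number.

**Theorem 3.3.1.** *Let $\Pi$ not depend on $n$. Suppose a draw from $\Pi$ is a linear combination of $K$ indicators of boxes, where $\Pi(K>k)\le C_0e^{-c_0k}$ for all $k$ and some $c_0,C_0>0$. Let $f\in L^2$ be $C^1$ near an interior point where $\nabla f\ne0$. Then, for some $c>0$ and all large $n$,*
$$\frac1n\int_0^nR_t\,dt\ge c\,n^{-2/3}.$$
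*In particular, $\limsup_{n\to\infty}n^{2/3}R_n>0$.*

*Proof.* (i) *An upper bound for $Z$.* We may assume $|\partial_1f|\ge b>0$ on a cube $J\times Q$ with $J\subset[0,1)$. For $d=1$, omit $Q$. Let $P$ project onto the span of the functions $\mathbf 1_{I\times Q}$, where $I$ runs through $D=Mk$ equal cells.

If $K\le k$, averaging $g$ over $Q$ gives a step function of $x_1$ with at most $2k$ jumps. For a large fixed $M$, Lemma 2.3.1 then gives $\|P(g-f)\|^2\ge ck^{-2}$. Also
$$\ell_P\le\exp\big\{\|PW\|^2-\tfrac n4\|P(g-f)\|^2\big\}.$$
Therefore
$$Z\le e^{\|PW\|^2-cn/k^2}\int\ell_\perp\,d\Pi+\int_{K>k}\ell\,d\Pi .$$
By independence and Jensen's inequality,
$$\mathbf EZ^{1/4}\le2^{Mk/2}e^{-cn/k^2}+\Pi(K>k)^{1/4}.$$
Take $k=\lceil\theta n^{1/3}\rceil$ with a small fixed $\theta>0$. For large $n$,
$$-\mathbf E\log Z\ge-4\log\mathbf EZ^{1/4}\ge c\,n^{1/3}.$$

(ii) *The mismatched estimation identity.* Realize all sample sizes through one cylindrical Brownian motion $(W_t)$ on $L^2$, so that
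$$\ell_t(g)=\exp\{W_t(g-f)-\tfrac t2\|g-f\|^2\}.$$
Integrating $d\ell_t=\ell_t\langle g-f,dW_t\rangle$ over the prior gives $dZ_t=Z_t\langle\hat f_t-f,dW_t\rangle$. The interchange of integrals is valid on $\{\|g\|\le A\}$. Doob's inequality for the martingale $\int_{\|g\|>A}(1+\|g-f\|)\ell_t\,d\Pi$ allows $A\to\infty$.

We may assume $\int_0^nR_t\,dt<\infty$. Itô's formula then yields the identity of Verdú (2010),
$$-\mathbf E\log Z_n=\frac12\int_0^nR_t\,dt .$$
Combine this with (i). □

**Example 3.3.2 (BART).** The prior of Chipman et al. (2010) sums a fixed number of independent trees with Gaussian leaf values. A node at depth $l$ splits with probability $p(1+l)^{-b}$, where $0<p<1$ and $b>0$. Beyond a fixed depth this probability is at most $1/4$. The total number of leaves is thus dominated by the size of finitely many subcritical branching processes, and has an exponential tail.

Theorem 3.3.1 applies for every fixed number of trees and every fixed law of the cut-points. The minimax rate $n^{-2\alpha/(2\alpha+d)}$ is $o(n^{-2/3})$ when $\alpha>d$. Hence the BART posterior mean misses this rate for every Hölder smoothness $\alpha>d$.

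### 3.4 Exact asymptotics and credible sets

Let $d=1$, and consider the following fixed prior.

**Assumption 1.**

(i) The number of jumps has probabilities $\pi(k)\le C_0e^{-c_0k}$ with $c_0>0$, and $\log\pi(k)=-(a+o(1))k\log k$ for some $a\ge0$.

(ii) Given their number, the jump locations are independent and uniform.

(iii) The levels are independent of each other and of the jumps. They have a common bounded, continuous, positive density with finite variance.

A Poisson number of jumps has $a=1$, and a geometric number has $a=0$. Define
$$k_n=\Lambda_f\Big(\frac n{4(a+1)\log n}\Big)^{1/3},\qquad\varepsilon_n^2=\frac{\Lambda_f^3}{12k_n^2}=\frac{\Lambda_f}{12}\Big(\frac{4(a+1)\log n}n\Big)^{2/3}.$$
By Lemma 2.3.2, $\varepsilon_n$ is asymptotically the error of the best approximation with $k_n$ jumps.

**Theorem 3.4.1.** *Under Assumption 1, let $f\in C^1[0,1]$ be non-constant. Then, in probability,*
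$$\frac{K(g)}{k_n}\to1,\qquad\frac{\|g-f\|}{\varepsilon_n}\to1,\qquad\frac{\|\hat f_n-f\|}{\varepsilon_n}\to1,\qquad\frac{\mathbf E[\|g-\hat f_n\|^2\mid Y]}{\varepsilon_n^2}\to0 .$$

*Proof.* Put $\lambda=\frac{a+1}3\log n$ and $N=\lambda k_n=n\varepsilon_n^2$. Until step (v), condition the prior on $K\le\bar k:=k_n\log^2n$. For large $n$ this changes the probabilities $\pi(k)$, $k\le\bar k$, by a factor between 1 and 2.

Let $D=\lceil k_n\sqrt{\log n}\rceil$, so that $D/k_n\to\infty$ and $D=o(N)$. With $P=P_D$, write
$$v=P(g-f),\qquad w=(I-P)(g-f).$$

(i) *A lower bound for $Z$.* Take $g_0$ from (2.4) with $k=\lceil k_n\rceil$. Its segment lengths are of order $1/k$, and its jump sizes are $O(1/k)$. Moving each jump and each level by at most $1/(k\log n)$ changes $g_0$ by $o(1/k)$ in $L^2$. These perturbations have prior probability at least
$$\pi(k)\,k!\,(k\log n)^{-k}\Big(\frac c{k\log n}\Big)^{k+1}=e^{-(1+o(1))N}.$$
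Apply (2.2), and let $\eta\to0$ in (2.4), to obtain
$$-\mathbf E\log Z\le(3/2+o(1))N. \tag{3.6}$$

(ii) *Noise at fine scales.* Let $\mathcal P(g)$ be the partition generated by the $D$ cells and the jumps of $g$. Put
$$H(g)=\sum_{I\in\mathcal P(g)}\log\frac1{D|I|},\qquad S(g)=\sum_{I\in\mathcal P(g)}\frac{W(I)^2}{|I|}.$$
A piece with $2^{-l-1}<D|I|\le2^{-l}$ lies in one of $D2^l$ windows of length at most $2^{1-l}/D$. Each window contains at most four such pieces.

Let $X_{l,b}$ be the supremum of $2^{l+1}D\,W(I)^2$ over subintervals of window $b$. By the reflection principle, $\mathbf P(X_{l,b}>t)\le Ce^{-t/C_1}$ for an absolute constant $C_1$. Thus, simultaneously for all $g$,
$$S(g)\le CH(g)+X,\qquad X=4\sum_{l,b}(X_{l,b}-C_1l)_+,\qquad\mathbf EX\le CD .$$

Let $f^\perp=(I-P)f$, so that $n\|f^\perp\|^2\le Cn/D^2=o(N)$. The function $w+f^\perp$ is constant on the pieces of $\mathcal P(g)$. Hence
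$$W(w)\le(\|w\|+\|f^\perp\|)\sqrt{S(g)}+|W(f^\perp)| .$$
It follows that, simultaneously for all $g$,
$$\sqrt n\,W(w)\le\frac n4\|w\|^2+C_2H(g)+X', \tag{3.7}$$
where $C_2$ is an absolute constant, $X'\ge0$ and $\mathbf EX'=o(N)$.

We also need a prior moment of $H$. Start from the grid, for which $H=0$, and insert the $k\le\bar k$ uniform jumps one at a time. A jump at distance $t$ from the points already present increases $H$ by at most $\log(2/(Dt))$. There are at most $D+k+1$ such points. So $(Dt)^{-1/2}$ has conditional mean at most $C\sqrt{(D+k+1)/D}\le C\log n$, and
$$\int e^{H/2}\,d\Pi(\cdot\mid K=k)\le(C\log n)^k. \tag{3.8}$$

(iii) *An exponential inequality.* Put $\gamma=\min\{1/2,1/(6C_2)\}$, fix $0<\eta\le\gamma$, and define
$$\Psi(g)=(1-\eta)\Big(\frac n2\|v\|^2+\lambda K(g)\Big)+\frac\gamma4n\|w\|^2 .$$
We use (3.7) for only a fraction $\gamma$ of the fine-scale noise. The rest is absorbed in the mean-one variable
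$$M(g)=\exp\Big\{(1-\gamma)\sqrt n\,W(w)-(1-\gamma)^2\frac n2\|w\|^2\Big\}.$$
Since $\gamma-\gamma^2/2-\gamma/4\ge\gamma/2$, inequality (3.7) gives
$$\log\ell_\perp\le\log M+H/6+X'-\frac\gamma2n\|w\|^2 .$$
Also $\sqrt n\,W(v)\le\|PW\|^2/\eta+\eta n\|v\|^2/4$. Together,
$$\Psi+\log\ell\le X'+\frac{\|PW\|^2}\eta+\log M+\frac H6+(1-\eta)\lambda K-\frac\eta4n\|g-f\|^2 .$$
By Jensen's inequality,
$$\mathbf E\log\int e^\Psi\ell\,d\Pi\le o(N)+\log\int\exp\Big\{\frac H6+(1-\eta)\lambda K-\frac\eta4n\|g-f\|^2\Big\}d\Pi. \tag{3.9}$$

Given $K=k$ and segment lengths $l_0,\dots,l_k$, integrating $e^{-\eta n\|g-f\|^2/4}$ over the levels gives at most $\prod_jC_\eta(nl_j)^{-1/2}$. The lengths are uniform on the simplex, so the prior mean of $\prod_jl_j^{-3/4}$ is a Dirichlet integral:
$$\frac{k!\,\Gamma(1/4)^{k+1}}{\Gamma((k+1)/4)}\le\{C(k+1)\}^{3(k+1)/4},$$
where $\Gamma(\cd\,)$ is the gamma function. By (3.8) and Hölder's inequality with exponents $3$ and $3/2$, the integral on the right of (3.9) is at most
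$$2\sum_{k\le\bar k}\pi(k)\,e^{(1-\eta)\lambda k}\Big(C_\eta\log n\,\sqrt{\frac{k+1}n}\Big)^{k+1}.$$
The bracket is at most $n^{-1/3+o(1)}$. Terms with $k\le k_n/\log n$ are at most $e^{Ck_n}$. For the remaining terms, $\pi(k)=n^{-(a/3+o(1))k}$ uniformly, so they are at most one for large $n$. The right side of (3.9) is therefore at most $o(N)$.

Insert this and (3.6) in (2.1), and let $\eta\to0$. With
$$F(g)=\frac{\|v\|^2}{2\varepsilon_n^2}+\frac{K(g)}{k_n},$$
we obtain
$$\mathbf EF(g)+\frac\gamma4\,\frac{\mathbf E\|w\|^2}{\varepsilon_n^2}\le\frac32+o(1). \tag{3.10}$$

(iv) *Collapse of the posterior.* Write $x=K(g)/k_n$. For $1/2\le x\le2$, Lemma 2.3.2 gives, uniformly in $g$,
$$F(g)\ge\frac1{2x^2}+x-o(1).$$
For $x<1/2$, the same lemma gives $F(g)\ge2-o(1)$. For $x>2$, clearly $F(g)\ge2$.

The function $1/(2x^2)+x$ has its unique minimum $3/2$ at $x=1$. So (3.10) forces
$$\mathbf E\|w\|^2=o(\varepsilon_n^2),\qquad\mathbf E|F(g)-3/2|\to0 .$$
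Consequently $K(g)/k_n\to1$ and $\|g-f\|/\varepsilon_n\to1$ in probability, and $R_n\le\mathbf E\|g-f\|^2\le C\varepsilon_n^2$. Now (1.2) yields
$$\mathbf E\|g-\hat f_n\|^2\le\sqrt{DR_n/n}+\mathbf E\|w\|^2\le C\varepsilon_n^2\sqrt{D/N}+o(\varepsilon_n^2)=o(\varepsilon_n^2).$$
The triangle inequality gives $\|\hat f_n-f\|/\varepsilon_n\to1$.

(v) *Removing the conditioning.* For the original prior,
$$\mathbf E\int_{K>\bar k}(1+\|g\|^2)\,\ell\,d\Pi\le Ce^{-cN\log n}.$$
For the conditioned prior, (3.6) and $\mathbf EZ=1$ give $(-\log Z)_+=O_{\mathbf P}(N)$. Hence the two posteriors differ by $O_{\mathbf P}(e^{-N})$ in total variation and in their first two moments. All four limits carry over. □

**Corollary 3.4.2.** *In the setting of Theorem 3.4.1, fix $\beta\in(0,1)$.*

*(i) The smallest $L^2$ ball around $\hat f_n$ with posterior probability at least $1-\beta$ contains $f$ with probability tending to zero. This remains true if its radius is multiplied by any constant.*

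*(ii) Let $C_n(x)$ be the interval between the $\beta/2$ and $1-\beta/2$ posterior quantiles of $g(x)$. Then, in probability,*
$$\big|\{x:\ f'(x)\ne0,\ f(x)\in C_n(x)\}\big|\to0 .$$

*Proof.* (i) By Markov's inequality the radius is $o_{\mathbf P}(\varepsilon_n)$, whereas $\|\hat f_n-f\|/\varepsilon_n\to1$.

(ii) Let $V(x)$ be the posterior variance of $g(x)$. By Chebyshev's inequality, $C_n(x)$ lies within $\sqrt{2V(x)/\beta}$ of $\hat f_n(x)$. Both $\int V$ and $\|g-\hat f_n\|^2$ are $o_{\mathbf P}(\varepsilon_n^2)$.

Fix $\theta>0$. Outside a set of measure $o_{\mathbf P}(1)$, coverage at $x$ therefore implies $|g(x)-f(x)|\le\theta\varepsilon_n$. On an interval where $|f'|\ge b>0$, this last inequality holds on a set of measure at most
$$2\theta\varepsilon_n(K(g)+1)/b .$$
With probability tending to one, this is at most $C\theta/b$. Let $\theta\to0$. Finitely many such intervals cover $\{f'\ne0\}$ up to a set of arbitrarily small measure. □

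**Remark 3.4.3.** Guo (2017) asks how a segmentation compares with the best approximant having the same number of jumps. For these posteriors, Theorem 3.4.1 gives $\|g-f\|/\Gamma_{K(g)}(f)\to1$. A draw is an asymptotically optimal staircase. The draws are so close to each other, however, that their errors do not cancel.

## 4 Discussion and outlook

For the priors of Sections 3.1, 3.3 and 3.4, saturation survives Bayesian averaging. In one dimension, Theorem 3.2.2 gives the exact number of jumps, up to constants, that any prior needs to escape it. The results have the following limits.

(a) The noise is Gaussian with known level, and the posterior is computed exactly. Priors on the noise level and random designs are not covered.

(b) For BART, the lower bound holds on average over sample sizes, and hence along a subsequence. We have not proved it for every large $n$, or for a number of trees that grows with $n$.

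(c) The collapse in Theorem 3.4.1 is driven by an effective cost of order $\log n$ per jump. We therefore expect it to be slow, and the posterior mean may still look smooth in moderate samples.

(d) Lemma 2.2.1 uses the Bayesian form of the weights. It does not apply to bootstrap averages of multiscale segmentations, and we do not know whether those overcome saturation.
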